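# Closed-form orthographic retractions: a characterization of fixed-rank manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Evaluating the orthographic retraction generally requires solving nonlinear equations, but on the manifold $\mathcal M_r$ of rank-$r$ matrices it reduces to a Schur complement. We ask which other connected submanifolds of a Euclidean space have such a formula. For hypersurfaces, we show that the retraction is rational at every point only on open parts of hyperplanes and of cylinders over an explicit list of determinantal, Pfaffian, and quadratic cones. In arbitrary codimension, we classify the submanifolds on which, as on $\mathcal M_r$, the retraction is exactly quadratic in the directions orthogonal to the relative nullity space. They are the open subsets of products of a linear space and fixed-rank manifolds in Cartan factors or their real forms. This property is equivalent to rationality in codimension one and strictly stronger in codimension two.

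**Key words:** Fixed-rank manifold; orthographic retraction; Schur complement; relative nullity; determinant; Cartan factor

## 1 Introduction

Consider the problem of updating a point $X$ of a submanifold $\mathcal M$ of a Euclidean space $\mathcal E$ along a tangent vector $\xi$. The *orthographic retraction* does so by choosing

$$R(X,\xi)\in (X+\xi+\mathrm T_X^\perp)\cap\mathcal M \tag{1}$$

close to $X$, where $\mathrm T_X^\perp$ is the normal space at $X$. It is used in constrained optimization [Ros61, AM12], interpolation [SK23], and time integration [RCB77, SCK23]. Its inverse is a linear projection, but (1) itself is a nonlinear problem. Even on a sphere, the solution involves a square root.

The situation is different on

$$\mathcal M_r=\{X\in\mathbb R^{m\times n}:\operatorname{rank}(X)=r\},\qquad 1\le r<\min(m,n).$$

Write $X=USV^\top$ with $U,V$ orthonormal, and $\xi=U\dot SV^\top+U_pV^\top+UV_p^\top$ with $U^\top U_p=0$ and $V^\top V_p=0$. The formula of [AM12, §4.4], in the notation of Absil and Oseledets [AO15, §3.2], is

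$$R(X,\xi)=X+\xi+U_p(S+\dot S)^{-1}V_p^\top. \tag{2}$$

This expression is *rational* in $\xi$. It is also of *Schur type*, by which we mean that it is exactly quadratic on the orthogonal complement of the flat directions of the manifold. In (2), the flat directions are the matrices $U\dot SV^\top$. Precise definitions are given in Section 2.2.

Our aim is to find out how special (2) is. We prove two classification theorems for connected smooth submanifolds, with no assumption of homogeneity and no bound on degree or dimension.

- A hypersurface has a rational orthographic retraction exactly when it is an open part of a hyperplane or of a cylinder over one of the cones in Theorem 3.7. These cones are defined by a determinant, a Pfaffian, or the equation $\|x\|=\|y\|$.
- In any codimension, the orthographic retraction is of Schur type exactly on the open subsets of products of a linear space and *generalized fixed-rank manifolds* (Theorem 3.5). The latter consist of rectangular, symmetric, or skew-symmetric matrices, isotropic vectors, pure spinors in dimension 16, or $3\times3$ Hermitian octonion matrices, in complex or real form.

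We are not aware of earlier converses to (2). The closest results come from geometry. Ferus [Fer80] classified the submanifolds with parallel second fundamental form, which are those whose orthographic retraction has no cubic term. This class does not contain $\mathcal M_r$. Fu and Hwang [FH18, FH20] studied complex projective varieties that admit a dilation about a general point, and classified the nonsingular ones of quadratic type. Their dilations have that point as an isolated fixed point, and the only nondegenerate hypersurfaces they cover are quadrics [FH20, Example 3.14]. Our dilations fix all the flat directions. We borrow from these works the idea of generating a group from symmetries attached to individual points. Jordan determinants also arise, from a different condition, in affine hypersurface theory [Hil12].

Section 2 collects definitions and classical facts. Section 3 proves the two theorems. Section 4 gives examples, including a rational retraction in codimension two that is not of Schur type, and Section 5 concludes.

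## 2 Background and preliminaries

All submanifolds are smooth and embedded. Two subsets of Euclidean spaces are *congruent* if an isometry of the ambient spaces maps one onto the other.

### 2.1 The orthographic retraction and the flat directions

Let $\mathrm T_X$ be the tangent space to $\mathcal M$ at $X$ and $\mathcal P_X$ the orthogonal projector onto it. Near $X$, the manifold is a graph over $\mathrm T_X$, so that

$$R(X,\xi)=X+\xi+h_X(\xi),\qquad h_X(\xi)\in \mathrm T_X^\perp .$$

This defines $R$ on a neighborhood of the zero section of the tangent bundle. The *second fundamental form* is $\mathrm{II}_X=\mathrm D^2h_X(0)$. Set

$$\Delta_X=\{\sigma\in \mathrm T_X:\mathrm{II}_X(\sigma,\cdot)=0\},\qquad H_X=\mathrm T_X\cap\Delta_X^\perp .$$

The space $\Delta_X$ of flat directions is called the *relative nullity space*. It is the kernel of the differential of $X\mapsto \mathrm T_X$, so it is respected by affine changes of coordinates. Its dimension is upper semicontinuous in $X$.

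We use the following classical result [CK52, DT19]. On an open set where $\dim\Delta_X$ is constant, $\Delta$ is a smooth integrable distribution, its leaves are open subsets of affine subspaces, and $\mathrm T_X$ is constant along each leaf. Thus, for $\sigma\in\Delta_X$ small, locally uniformly in $X$,

$$X+\sigma\in\mathcal M,\qquad \mathrm T_{X+\sigma}=\mathrm T_X,\qquad \Delta_{X+\sigma}=\Delta_X. \tag{3}$$

### 2.2 Two notions of closed form

We call $R$ *rational* if, for every $X$, the map $h_X$ agrees near $0$ with a rational map whose denominator does not vanish at $0$. Nothing is assumed about the dependence on $X$.

We say that $R$ is of *Schur type* if

$$h_X(\eta)=\tfrac12\mathrm{II}_X(\eta,\eta),\qquad \eta\in H_X, \tag{4}$$

for $(X,\eta)$ in some neighborhood of the zero section. If $\mathcal M$ is real-analytic, it is enough to check (4) near $0$ on each line of each $H_X$. Where $\dim\Delta_X$ is constant, (3) and (4) give

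$$h_X(\sigma+\eta)=h_{X+\sigma}(\eta)=\tfrac12\mathrm{II}_{X+\sigma}(\eta,\eta),\qquad \sigma\in\Delta_X,\ \eta\in H_X, \tag{5}$$

which has the shape of (2). Both properties pass to open subsets, orthogonal products, and congruent copies.

### 2.3 Generalized fixed-rank manifolds

The spaces $W$ in Table 1 are *Cartan factors*, that is, simple positive Hermitian Jordan triple systems. We will not need the triple product. The facts recalled here can be found in [Loo77], and the representation theory in [FH91, Bou02].

**Table 1:** The complex fixed-rank manifolds $\mathcal W\subset W$.

| Row | $W$ | $\mathfrak s$ | $\mathcal W$ | $\dim W_0,\ \dim W_1,\ \dim W_2$ |
|---|---|---|---|---|
| 1 | $\mathbb C^{m\times n}$ | $\mathfrak{sl}_m\oplus\mathfrak{sl}_n$ | rank $r$; $1\le r<\min(m,n)$ | $r^2,\ r(m+n-2r),\ (m-r)(n-r)$ |
| 2 | $S^2\mathbb C^{p+q}$ | $\mathfrak{sl}_{p+q}$ | matrix rank $p$; $p,q\ge1$ | $\binom{p+1}2,\ pq,\ \binom{q+1}2$ |
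| 3 | $\Lambda^2\mathbb C^{p+q}$ | $\mathfrak{sl}_{p+q}$ | matrix rank $p$; $p$ even, $p,q\ge2$ | $\binom p2,\ pq,\ \binom q2$ |
| 4 | $\mathbb C^n$, $n\ge5$ | $\mathfrak{so}_n$ | $z^\top z=0$, $z\neq0$ | $1,\ n-2,\ 1$ |
| 5 | $\Lambda^{\rm even}\mathbb C^5$ | $\mathfrak{so}_{10}$ | nonzero pure spinors | $1,\ 10,\ 5$ |
| 6 | $\mathrm{Herm}_3(\mathbb O)\otimes\mathbb C$ | $\mathfrak e_6$ | rank 1 | $1,\ 16,\ 10$ |
| 7 | $\mathrm{Herm}_3(\mathbb O)\otimes\mathbb C$ | $\mathfrak e_6$ | rank 2 | $10,\ 16,\ 1$ |

Each $W$ is an irreducible module over the Lie algebra $\mathfrak s$. It carries its standard (Frobenius) Hermitian inner product, for which $\mathfrak s$ is closed under adjoints. The real part of this inner product makes $W$ a Euclidean space.

An element has *rank one* if it is a highest weight vector for some Borel subalgebra. The *rank* of an element is the least number of rank-one elements of which it is the sum; in row 3 this is half the matrix rank. Each $\mathcal W$ is the set of all elements of a given rank. It is a single orbit of the group $G$ generated by $\exp\mathfrak s$ and the nonzero scalars, hence a complex submanifold.

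In each row there are gradings

$$W=W_0\oplus W_1\oplus W_2,\qquad \mathfrak s=\mathfrak s_{-1}\oplus\mathfrak s_0\oplus\mathfrak s_1,\qquad \mathfrak s_iW_j\subset W_{i+j}, \tag{6}$$

the first of which is orthogonal, with $\dim\mathfrak s_1=\dim W_1$. This is the Peirce decomposition, numbered in reverse. For matrices, $W_0$, $W_1$, and $W_2$ are the upper left block, the off-diagonal blocks, and the lower right block. The set $\mathcal W\cap W_0$ is nonempty and open in $W_0$. The singular value decomposition generalizes to

$$\mathcal W=K(\mathcal W\cap W_0), \tag{7}$$

where $K$ is the compact group of unitary elements of $G$.

We need two properties of these gradings.

**(P1)** For $x\in W_0$, the map $\mathfrak s_1\to W_1:a\mapsto ax$ is bijective if and only if $x\in\mathcal W$.

**(P2)** No nonzero $a\in\mathfrak s_1$ annihilates $W_1$.

To check them, note that irreducibility gives $\mathfrak s_1W_0=W_1$ and $\mathfrak s_1W_1=W_2$. In rows 1–3, the map in (P1) is multiplication by the square block $x$. In rows 4–6, $W_0$ is a line, so the map is onto when $x\ne0$. In row 7, it is Clifford multiplication by $x\in\mathbb C^{10}$, which is invertible exactly when $x$ is nonisotropic, i.e., of rank two. Property (P2) is immediate in row 1. In the other rows, $\mathfrak s_1$ is an irreducible $\mathfrak s_0$-module, and the annihilator of $W_1$ in it is a proper submodule.

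A *real form* of $W$ is the fixed space $W^\tau$ of an antiunitary involution $\tau$ that preserves the set of rank-one elements. Such a $\tau$ preserves the rank. It also preserves the spectral norm, which is proportional to the maximum of $|\langle\cdot,e\rangle|$ over unit rank-one $e$. The real forms are therefore those classified in [Loo77, §11] and [Kau97]. Up to isomorphism, and allowing for coincidences between rows in small dimensions, they are:

- row 1: real matrices, quaternion matrices, and complex Hermitian matrices;
- row 2: real symmetric and quaternion skew-Hermitian matrices;
- row 3: real skew-symmetric and quaternion Hermitian matrices;
- row 4: the spaces $\mathbb R^p\oplus \mathrm i\mathbb R^q$;
- rows 5–7: the $1\times2$ matrices (row 5) and the $3\times3$ Hermitian matrices (rows 6–7) over the octonions or the split octonions.

A *generalized fixed-rank manifold* is one of the manifolds $\mathcal W\subset W$, or a nonempty set $\mathcal W^\tau=\mathcal W\cap W^\tau\subset W^\tau$. For instance, $\mathcal M_r$ comes from row 1. A *standard manifold* is an orthogonal product

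$$\mathbb R^k\times\mathcal N_1\times\dots\times\mathcal N_j\times\{0\},\qquad \{0\}\subset\mathbb R^l,\quad j,k,l\ge0,$$

in which the $\mathcal N_i$ are generalized fixed-rank manifolds.

## 3 Manifolds with a closed-form orthographic retraction

Section 3.1 extends (2) to all standard manifolds. Sections 3.2–3.5 prove the converse for retractions of Schur type, and Section 3.6 treats rational retractions on hypersurfaces.

### 3.1 The retraction on standard manifolds

The computation below is the one behind [AM12, §4.4], written in terms of (6).

Let $x\in\mathcal W\cap W_0$. The tangent space to the orbit $\mathcal W$ at $x$ is $\mathbb Cx+\mathfrak sx\subset W_0\oplus W_1$. It contains $W_0$ because $\mathcal W\cap W_0$ is open in $W_0$, and it contains $W_1$ by (P1). The normal space is thus $W_2$. For $a\in\mathfrak s_1$ and small $\sigma\in W_0$, the point

$$e^a(x+\sigma)=(x+\sigma)+a(x+\sigma)+\tfrac12a^2(x+\sigma) \tag{8}$$

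belongs to $\mathcal W$, and the three terms lie in $W_0$, $W_1$, and $W_2$. Hence, for $\eta\in W_1$,

$$h_x(\sigma+\eta)=\tfrac12a\eta,\qquad\text{where } a\in\mathfrak s_1 \text{ solves } a(x+\sigma)=\eta. \tag{9}$$

This is a square linear system for $a$, nonsingular at $\sigma=0$. So $h_x$ is rational, and it is quadratic in $\eta$. Since $\mathfrak s_1$ is abelian,

$$\mathrm{II}_x(W_0,\cdot)=0,\qquad \mathrm{II}_x(ax,\eta)=a\eta. \tag{10}$$

By (P2), $\Delta_x=W_0$ and $H_x=W_1$, and (4) follows. In view of (7), the same conclusions hold at every point of $\mathcal W$.

If $x\in\mathcal W^\tau$, then the isometry $\tau$ commutes with $h_x$. Near $x$, the set $\mathcal W^\tau$ is therefore the graph of the restriction of $h_x$ to the $\tau$-fixed tangent vectors. It is an analytic submanifold of real dimension $\dim_{\mathbb C}\mathcal W$. The second fundamental form of $\mathcal W$ is the complex bilinear extension of that of $\mathcal W^\tau$. The spaces $\Delta_x$ and $H_x$ of $\mathcal W^\tau$ are thus the $\tau$-fixed parts of those of $\mathcal W$. Taking products, we obtain the following.

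**Proposition 3.1** (closed form)**.** *A standard manifold is real-analytic and has relative nullity of constant dimension. Its orthographic retraction is rational and of Schur type.*

We will also use the fact that the curvature blows up when the rank drops.

**Proposition 3.2** (boundary behavior)**.** *Let $X_i$ be points of a standard manifold $\mathcal N$ that converge to a point $X$ of the ambient space. If the forms $\mathrm{II}_{X_i}$ are bounded, then $X\in\mathcal N$.*

*Proof.* By the preceding discussion, it suffices to treat $\mathcal N=\mathcal W$. Using (7), write $X_i=k_ix_i$, and pass to a subsequence along which $k_i\to k\in K$ and $x_i\to x\in W_0$. By (10), there is a constant $C$ such that

$$\|a\eta\|\le C\|ax_i\|\,\|\eta\|\qquad\text{for all } a\in\mathfrak s_1,\ \eta\in W_1 .$$

In the limit, $ax=0$ implies $aW_1=0$, hence $a=0$ by (P2). Then (P1) gives $x\in\mathcal W$, and $X=kx\in\mathcal W$. ∎

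### 3.2 Symmetries generated by the retraction

From now until the end of Section 3.3, $R$ is of Schur type and $X\in\mathcal M$ is a point near which $\dim\Delta$ is constant. As in [Fer80, FH20], we attach a symmetry to each point. Here it is a dilation, and the orthogonality in (1) makes its generator self-adjoint.

First, we remove cylinder directions. Let $L$ be the space of vectors that are tangent to $\mathcal M$ at all points of some neighborhood of $X$. Near $X$, the manifold is the product of an open subset of $L$ and the slice $\mathcal M\cap(X+L^\perp)$. The slice satisfies the same assumptions and has no such directions. We may therefore assume that $L=0$.

Second, we construct the symmetries. For $Y$ near $X$, let $D_Y$ be the self-adjoint operator on $\mathcal E$ with eigenvalues $0$, $1$, $2$ on $\Delta_Y$, $H_Y$, $\mathrm T_Y^\perp$. It depends smoothly on $Y$. By (5), any two points $Y,Z$ of a small neighborhood $\mathcal U$ of $X$ in $\mathcal M$ are related by

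$$Z=Y+\sigma+\eta+\tfrac12\mathrm{II}_{Y+\sigma}(\eta,\eta),\qquad \sigma\in\Delta_Y,\ \eta\in H_Y .$$

Replacing $\eta$ by $t\eta$ gives a curve on $\mathcal M$ whose velocity at $t=1$ is $D_Y(Z-Y)$. The affine vector fields

$$Z\mapsto D_Y(Z-Y),\qquad Y\in\mathcal U, \tag{11}$$

are thus tangent to $\mathcal U$. So is every field in the Lie algebra that they generate.

Third, we show that these fields have a common zero. Let $\mathfrak g$ be the Lie algebra of operators generated by the $D_Y$, $Y\in\mathcal U$. Since $L=0$, no nonzero constant field is tangent to $\mathcal U$. The fields generated by (11) therefore have the form $Z\mapsto aZ+c(a)$, $a\in\mathfrak g$, where $c$ is linear and

$$c([a,b])=a\,c(b)-b\,c(a).$$

The algebra $\mathfrak g$ is closed under transposition, because its generators are self-adjoint. Hence $\mathcal E$ is a completely reducible $\mathfrak g$-module and $\mathfrak g$ is reductive. A vector annihilated by $\mathfrak g$ lies in every $\Delta_Y$, hence in $L=0$.

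In characteristic zero, the cohomology of a reductive Lie algebra with values in a finite-dimensional completely reducible module without nonzero invariants vanishes [HS53, Theorem 10]. Consequently $c(a)=-aO$ for some $O\in\mathcal E$. Taking $O$ as the origin, we obtain

$$aY\in \mathrm T_Y\quad\text{and}\quad D_YY=0\qquad\text{for all } a\in\mathfrak g,\ Y\in\mathcal U. \tag{12}$$

Finally, write $\mathcal E_0=\Delta_X$, $\mathcal E_1=H_X$, $\mathcal E_2=\mathrm T_X^\perp$, and $D=D_X$. By (12), $X\in\mathcal E_0$. The eigenspaces of $\operatorname{ad}D$ give a grading $\mathfrak g=\mathfrak g_{-2}\oplus\dots\oplus\mathfrak g_2$, with $\mathfrak g_i\mathcal E_j\subset\mathcal E_{i+j}$ and $\mathfrak g_{-i}=\mathfrak g_i^\top$.

**Proposition 3.3** (graded structure)**.** *In this setting, $\mathfrak g_{\pm2}=0$, and the following hold.*

1. *The map $\mathfrak g_1\to\mathcal E_1:a\mapsto aX$ is bijective.*
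2. *The map $(a,\sigma)\mapsto e^a(X+\sigma)$, defined near $0$ in $\mathfrak g_1\times\mathcal E_0$, parametrizes a neighborhood of $X$ in $\mathcal M$.*
3. *If $\eta\in\mathcal E_1$ and $\mathfrak g_1\eta=0$, then $\eta=0$.*

*Proof.* Let $a\in\mathfrak g_2$. For small $\sigma\in\mathcal E_0$, the vector $a(X+\sigma)$ lies in $\mathcal E_2$. By (3) and (12), it also lies in $\mathrm T_X$, so it is zero. Thus $a\mathcal E_0=0$, which means that $a=0$. Transposition gives $\mathfrak g_{-2}=0$.

Given $\eta\in\mathcal E_1$, take a curve $Y(t)$ on $\mathcal M$ with $Y(0)=X$ and $Y'(0)=\eta$. Differentiating $D_{Y(t)}Y(t)=0$ gives $\dot DX=-\eta$, with $\dot D\in\mathfrak g$. The $\mathfrak g_1$-component of $-\dot D$ maps $X$ to $\eta$, so the map in item 1 is onto.

Suppose that $a\in\mathfrak g_1$ and $aX=0$. For small $t$, the map $e^{ta}$ fixes $X$ and preserves $\mathcal M$ near $X$. It therefore preserves $\Delta_X=\mathcal E_0$ and $\mathrm T_X=\mathcal E_0\oplus\mathcal E_1$. Since $a$ raises the degree by one, this forces $a\mathcal E_0=a\mathcal E_1=0$, so $a=0$. This proves item 1.

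The map in item 2 takes values in $\mathcal M$ by (12). By item 1, its differential at $0$ is an isomorphism onto $\mathrm T_X$. This proves item 2.

Since $[\mathfrak g_1,\mathfrak g_1]\subset\mathfrak g_2=0$, the expansion (8) gives $\mathrm{II}_X(aX,\eta)=a\eta$ for $a\in\mathfrak g_1$ and $\eta\in\mathcal E_1$. If $\mathfrak g_1\eta=0$, then $\eta\in\Delta_X\cap H_X=0$. ∎

### 3.3 Splitting into irreducible factors

Extend scalars to $\mathbb C$, and give $\mathcal E_{\mathbb C}$ the Hermitian extension of the inner product. Items 1 and 3 of Proposition 3.3 are linear conditions and remain valid. The reductive algebra $\mathfrak g_{\mathbb C}$ is the complexification of the compact Lie algebra of its skew-Hermitian elements. Each of its simple ideals is thus closed under adjoints, and each is graded by $\operatorname{ad}D$. Let $\mathfrak s$ be the sum of the simple ideals with a nonzero part of degree one. Then $\mathfrak s_1=(\mathfrak g_1)_{\mathbb C}$.

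Decompose $\mathcal E_{\mathbb C}=\bigoplus_iW^i$ orthogonally into irreducible modules over $\mathfrak s+\mathbb CD$. The difference between $D$ and its component in $\mathfrak s$ commutes with $\mathfrak s+\mathbb CD$, so it acts on $W^i$ as a scalar. Thus $W^i=W^i_0\oplus W^i_1\oplus W^i_2$ is irreducible over $\mathfrak s$. Write $X=\sum_iX^i$ with $X^i\in W_0^i$. Item 1 gives $W_1^i=\mathfrak s_1X^i$.

We claim that

$$a\in\mathfrak s_1,\ aX^j=0\quad\Longrightarrow\quad aW^j=0. \tag{13}$$

Indeed, $\mathfrak s_1$ is abelian, so $aW_1^j=\mathfrak s_1aX^j=0$. For $y\in W_0^j$, we then have $\mathfrak s_1ay=a\mathfrak s_1y=0$, and item 3 gives $ay=0$. Finally, $aW_2^j=0$ for reasons of degree.

Let $\mathfrak s^i$ be the ideal of elements of $\mathfrak s$ that annihilate $W^j$ for all $j\neq i$. By (13), the inverse image of $W_1^i$ under the bijection $a\mapsto aX$ is $\mathfrak s_1^i$. The ideal $\bigoplus_i\mathfrak s^i$ therefore contains $\mathfrak s_1$. It meets every simple ideal of $\mathfrak s$, so it equals $\mathfrak s$.

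Hence $\mathfrak s^i$ acts faithfully and irreducibly on $W^i$ and trivially on the other summands, and $a\mapsto aX^i$ is a bijection $\mathfrak s_1^i\to W_1^i$. There are two kinds of summands.

- If $\mathfrak s^i=0$, then $W^i$ is a line of degree $0$ or $2$.
- If $\mathfrak s^i\ne0$, then $W_0^i$ and $W_1^i$ are nonzero, and so is $W_2^i$ by item 3.

### 3.4 The irreducible factors

We sort modules by the number of eigenvalues of the grading element, a classical device in Hodge theory [Del79, §1.3].

**Proposition 3.4** (irreducible factors)**.** *Let $\mathfrak s$ be a complex semisimple Lie algebra and $W$ a faithful irreducible finite-dimensional module, graded as in (6). Assume that $W_0,W_1,W_2$ are nonzero and that every simple ideal has a nonzero part of degree one. If $a\mapsto ax$ is a bijection $\mathfrak s_1\to W_1$ for some $x\in W_0$, then the graded pair $(\mathfrak s,W)$ is isomorphic to one in Table 1.*

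*Proof.* Let $z\in\mathfrak s$ be the element whose adjoint action defines the grading, and choose positive roots for which $z$ is dominant. Define the *depth* of an irreducible module as the difference between the extreme eigenvalues of $z$. For the highest weight $\lambda$, it equals $(\lambda-w_0\lambda)(z)$, where $w_0$ is the longest Weyl group element. The depth is additive in $\lambda$ and is a positive integer for $\lambda\ne0$.

By Schur's lemma, the $W_j$ are the eigenspaces of $z$, so $W$ has depth two. Its highest weight is therefore a fundamental weight of depth two or a sum of two fundamental weights of depth one.

Suppose first that $\mathfrak s$ is not simple. Then $\mathfrak s=\mathfrak a\oplus\mathfrak b$ and $W=P\otimes Q$, where $P=P_0\oplus P_1$ and $Q=Q_0\oplus Q_1$ have depth one. View $x\in P_0\otimes Q_0$ as a matrix. The equalities $\mathfrak a_1x=P_1\otimes Q_0$ and $\mathfrak b_1x=P_0\otimes Q_1$ force $\operatorname{rank}x=\dim Q_0=\dim P_0$. Counting dimensions, $\mathfrak a_1=\operatorname{Hom}(P_0,P_1)$. Since $\dim\mathfrak a_{-1}=\dim\mathfrak a_1$, we also have $\mathfrak a_{-1}=\operatorname{Hom}(P_1,P_0)$. Thus $\mathfrak a=\mathfrak{sl}(P)$, and likewise $\mathfrak b=\mathfrak{sl}(Q)$. This is row 1.

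Now let $\mathfrak s$ be simple. Its gradings with degrees $-1,0,1$ correspond to the simple roots with coefficient one in the highest root. Up to isomorphism, including triality, they are the six listed below [Bou02]. In each case we enumerate the modules of depth two and impose $\dim W_1=\dim\mathfrak s_1$. We write $F$ for the defining module and $\omega_k$ for the fundamental weights.

**(a)** $\mathfrak s=\mathfrak{sl}(F)$, with $F$ graded in dimensions $(p,q)$ and $n=p+q$. Here $\dim\mathfrak s_1=pq$, and $\Lambda^kF$ has depth $\min(k,n-k,p,q)$. Replacing $F$ by its dual exchanges $p$ and $q$, so we may list modules up to duality.

If $p,q\ge2$, the candidates are $S^2F$, $\Lambda^2F$, the adjoint module, and, when $\min(p,q)=2$, the modules $\Lambda^kF$ with $3\le k\le n-3$. The first is row 2. For the second, bijectivity requires the skew-symmetric $p\times p$ matrix $x$ to be invertible, so $p$ is even and we get row 3. The last two have

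$$\dim W_1=p^2+q^2-1\qquad\text{and}\qquad\dim W_1=2\binom{n-2}{k-1},$$

both larger than $pq$.

If $\min(p,q)=1$, then $\lambda=\omega_k+\omega_l$ with $1\le l\le k\le n-1$. By the branching rule, $W_1$ is the sum of the $\mathfrak{gl}_{n-1}$-modules obtained by deleting one box from the Young diagram with column lengths $(k,l)$. Recall that a nontrivial irreducible $\mathfrak{sl}_{n-1}$-module has dimension at least $n-1$, with equality only for the defining module and its dual. If $k>l$, there are two summands, and the one with columns $(k-1,l)$ is nontrivial, so $\dim W_1>n-1$. If $k=l$, the only summand has columns $(k,k-1)$, and its dimension is $n-1$ only for $k=1$ or $k=n-1$. So $W$ is $S^2F$ or its dual, which is row 2.

**(b)** $\mathfrak s=\mathfrak{so}_n$, $n=5$ or $n\ge7$, with $F$ graded in dimensions $(1,n-2,1)$. Here $\dim\mathfrak s_1=n-2$. The spin modules have depth one and the other fundamental modules have depth two. The candidates are $\Lambda^kF$ for $1\le k<n/2$ and, for even $n$, the two halves of $\Lambda^{n/2}F$. For $k\geq 2$, they have respectively

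$$\dim W_1=\binom{n-2}{k}+\binom{n-2}{k-2}\qquad\text{and}\qquad\dim W_1=\binom{n-2}{n/2},$$

both larger than $n-2$. Only $F$ remains, which is row 4.

**(c)** $\mathfrak s=\mathfrak{sp}_{2n}$, $n\ge3$, with $F$ graded in dimensions $(n,n)$. Here $\dim\mathfrak s_1=\binom{n+1}2$, and $\omega_k$ has depth $k$. The candidates are $S^2F$ and the traceless part of $\Lambda^2F$, with $\dim W_1=n^2$ and $n^2-1$. Both are too large.

**(d)** $\mathfrak s=\mathfrak{so}_{2n}$, $n\ge5$, with $F$ graded in dimensions $(n,n)$. Here $\mathfrak s_1=\Lambda^2\mathbb C^n$, and $\omega_k$ has depth $k$ for $k\le n-2$. The modules $\Lambda^2F$ and the traceless part of $S^2F$ have $\dim W_1=n^2$ and $n^2-1$, which are too large.

The half-spin modules are $\Lambda^{\rm even}\mathbb C^n$ and $\Lambda^{\rm odd}\mathbb C^n$, on which $\mathfrak s_1$ acts by exterior multiplication. Their depths are $\lfloor n/2\rfloor$ and $\lfloor(n-1)/2\rfloor$. Those of depth two are graded in dimensions $(1,10,5)$ and $(5,10,1)$ for $n=5$, and $(6,20,6)$ for $n=6$. The first is row 5. In the second, $x\in\mathbb C^5$, and $a\mapsto a\wedge x$ is not injective. In the third, $20\ne15$.

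**(e)** $\mathfrak s=\mathfrak e_6$, with $\dim\mathfrak s_1=16$. In Bourbaki's numbering, the fundamental weights have depths $2,2,3,4,3,2$. The two modules of dimension 27 give rows 6 and 7. The adjoint module has $\dim W_1=46$.

**(f)** $\mathfrak s=\mathfrak e_7$, with $\dim\mathfrak s_1=27$. The depths are $2,3,4,6,5,4,3$. The only candidate is the adjoint module, which has $\dim W_1=79$. ∎

### 3.5 Retractions of Schur type

**Theorem 3.5** (Schur type)**.** *The orthographic retraction of a connected submanifold $\mathcal M\subset\mathcal E$ is of Schur type if and only if $\mathcal M$ is congruent to an open subset of a standard manifold. In that case it is also rational.*

*Proof.* In view of Proposition 3.1, only the "only if" part remains.

*Local statement.* Let $X$ be a point near which $\dim\Delta$ is constant. We show that a neighborhood of $X$ is congruent to an open subset of a standard manifold. Use the reductions and notation of Sections 3.2 and 3.3.

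By Proposition 3.4, each nontrivial summand $W^i$ is isomorphic to a space $W$ of Table 1. By (P1), $X^i$ belongs to the corresponding manifold $\mathcal W^i$.

This identification can be made isometric. Both inner products are invariant under a compact real form of $\mathfrak s^i$. Compact real forms are conjugate under inner automorphisms, and each determines the Hermitian inner product on an irreducible module up to a factor. It therefore suffices to compose the isomorphism with an element of $G$, which preserves $\mathcal W$.

Let $L_0$ be the sum of the trivial summands of degree zero, and set

$$\mathcal N_{\mathbb C}=L_0\times\prod_{\mathfrak s^i\neq0}\mathcal W^i\times\{0\}\subset\mathcal E_{\mathbb C}.$$

Its complex dimension is $\dim\mathcal E_0+\dim\mathcal E_1=\dim\mathcal M$. By item 2 of Proposition 3.3, it contains a neighborhood of $X$ in $\mathcal M$.

The complex conjugation $\tau$ of $\mathcal E_{\mathbb C}$ normalizes $\mathfrak s$, commutes with $D$, and fixes $X$. It thus preserves $L_0$. It also permutes the nontrivial $W^i$, since these modules are pairwise nonisomorphic. If $\tau W^i=W^j$, then $\tau$ maps highest weight vectors to highest weight vectors and $X^i$ to $X^j$, so $\tau\mathcal W^i=\mathcal W^j$.

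If $i=j$, the fixed part of this factor is the generalized fixed-rank manifold $(\mathcal W^i)^\tau$. If $i\ne j$, the fixed part of $\mathcal W^i\times\mathcal W^j$ is congruent to the cone $\mathcal W^i$ through $w\mapsto(w+\tau w)/\sqrt2$. Hence $\mathcal N_{\mathbb C}\cap\mathcal E$ is congruent to a standard manifold. It has the same dimension as $\mathcal M$, which proves the local statement.

*Global statement.* Let $\mu$ be the minimum of $\dim\Delta$ on $\mathcal M$. By semicontinuity, the local statement applies at every point where $\dim\Delta=\mu$. At one such point, it provides a congruent copy $\mathcal N$ of a standard manifold, whose relative nullity has constant dimension $\mu$. Let $\mathcal O$ be the set of points of $\mathcal M\cap\mathcal N$ near which the two manifolds coincide. It is nonempty and open in $\mathcal M$.

Let $X_i\in\mathcal O$ converge to $X\in\mathcal M$. The forms $\mathrm{II}_{X_i}$ are bounded, so $X\in\mathcal N$ by Proposition 3.2. By continuity, $\mathcal M$ and $\mathcal N$ have the same tangent space and second fundamental form at $X$. In particular $\dim\Delta_X=\mu$, and the local statement shows that $\mathcal M$ is analytic near $X$.

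Near $X$, the two manifolds are then graphs of analytic functions on a ball in $\mathrm T_X$. These functions agree near $\mathcal P_X(X_i-X)$ for large $i$, hence on the whole ball. So $X\in\mathcal O$. Since $\mathcal M$ is connected, $\mathcal O=\mathcal M$. ∎

### 3.6 Rational retractions on hypersurfaces

In codimension one, rationality alone forces the Schur form.

**Proposition 3.6** (rational implies Schur type)**.** *If the orthographic retraction of a hypersurface is rational, then it is of Schur type.*

*Proof.* Fix $X\in\mathcal M$ and a unit normal field $\nu(\cdot)$ near $X$, and write $\nu=\nu(X)$. We have $h_X=(p/q)\nu$ near $0$, where $p$ and $q$ are coprime polynomials and $q(0)\ne0$. Define a polynomial on $\mathcal E$ by

$$f_X(X+\xi+t\nu)=q(\xi)t-p(\xi),\qquad \xi\in \mathrm T_X .$$

It is irreducible and vanishes on $\mathcal M$ near $X$. Moreover $\partial_\nu f_X(X)\ne0$ and $\partial_\nu^2f_X\equiv0$ on $\mathcal E$, where $\partial_v$ denotes the derivative along the constant vector $v$.

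Let $g$ be a polynomial that vanishes on a nonempty open part of the graph of $p/q$. Division with respect to $t$ gives $q^kg=uf_X+w(\xi)$ for some integer $k$ and polynomials $u,w$. The polynomial $w$ vanishes on an open set, so $w=0$, and $f_X$ divides $g$. This applies to $g=f_Y$ for $Y\in\mathcal M$ near $X$. Since $f_Y$ is irreducible, it is a constant multiple of $f:=f_X$. Consequently,

$$\partial^2_{\nu(Y)}f\equiv0\ \text{ on }\mathcal E,\qquad\text{for all } Y\in\mathcal M \text{ near } X. \tag{14}$$

The differential of $\nu(\cdot)$ at $X$ is self-adjoint on $\mathrm T_X$ with kernel $\Delta_X$, so its range is $H_X$. Given $\eta\in H_X$, choose a curve on $\mathcal M$ through $X$ along which $\nu(\cdot)$ has first derivative $\eta$ at $X$, and let $\zeta$ be the second derivative. Differentiating (14) once and twice along this curve gives

$$\partial_\nu\partial_\eta f\equiv0,\qquad \partial_\eta^2f+\partial_\nu\partial_\zeta f\equiv0 .$$

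Applying $\partial_\eta$ to the second identity and using the first yields $\partial_\eta^3f\equiv0$. Since also $f(X)=\partial_\eta f(X)=0$, we conclude that

$$f(X+s\eta+t\nu)=ct+c's^2,\qquad c\ne0 .$$

Thus $h_X(s\eta)=-(c'/c)s^2\nu$ for small $s$. The manifold is analytic, so (4) follows. ∎

**Theorem 3.7** (hypersurfaces)**.** *A connected hypersurface has a rational orthographic retraction if and only if it is congruent to an open subset of a hyperplane or of $\mathbb R^k\times\mathcal N$, where $k\ge0$ and $\mathcal N$ is one of the following, with $n\ge2$:*

1. *the real $n\times n$ matrices of rank $n-1$;*
2. *the $n\times n$ Hermitian matrices of rank $n-1$ over $\mathbb R$, $\mathbb C$, or $\mathbb H$;*
3. *the real skew-symmetric $2n\times2n$ matrices of rank $2n-2$;*
4. *the cone $\{(x,y)\in\mathbb R^p\times\mathbb R^q:\|x\|=\|y\|\ne0\}$, with $p,q\ge1$ and $p+q\ge3$;*
5. *the $3\times3$ Hermitian matrices of rank two over the octonions or the split octonions.*

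*In the matrix cases, the ambient space consists of all matrices of the stated kind, with the positive definite Frobenius inner product.*

*Proof.* By Propositions 3.1 and 3.6 and Theorem 3.5, it remains to list the standard manifolds of codimension one. Apart from a hyperplane, such a manifold is $\mathbb R^k\times\mathcal W^\tau$ with $\dim W_2=1$, since a complex factor has even real codimension. The condition $\dim W_2=1$ selects row 1 with $m=n=r+1$, row 2 with $q=1$, row 3 with $q=2$, and rows 4 and 7.

In the quaternion real forms of rows 1 and 2, the complex matrices have even order and even rank, so $\mathcal W^\tau$ is empty. It is also empty in row 4 when $p=0$ or $q=0$. The other real forms in Section 2.3 give the stated list. The cones of item 4 with $p+q\le4$ are congruent to the $2\times2$ real, real symmetric, or complex Hermitian cases. ∎

## 4 Examples

### 4.1 One Newton step

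On the hypersurfaces of Theorem 3.7, the irreducible defining polynomial $f$ is affine along every normal direction $\nu$, by (14). Hence

$$R(X,\xi)=X+\xi-\frac{f(X+\xi)}{\partial_\nu f(X+\xi)}\,\nu ,$$

that is, one Newton step along the normal solves (1) exactly. On the cone $\|x\|=\|y\|$, this reads

$$R\big((x,y),(a,b)\big)=(x+a,\ y+b)-\frac{\|a\|^2-\|b\|^2}{4\,x^\top(x+a)}\,(x,-y).$$

The inner product matters. For $p+q\geq3$ and $\kappa>0$, the cone $\|x\|=\kappa\|y\|$ satisfies (14) only when $\kappa=1$.

### 4.2 Unboundedness

It is observed in [AO15, §4.1] that (2) is unbounded on bounded sets of inputs. The same holds for the rational formula on every standard manifold that is not a linear space. Indeed, choose $\eta\in H_X$ with $\mathrm{II}_X(\eta,\eta)\neq0$. Since $X\in\Delta_X$, formula (9) gives

$$R\big(X,(\varepsilon-1)X+\eta\big)=\varepsilon X+\eta+\frac1{2\varepsilon}\mathrm{II}_X(\eta,\eta),$$

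which diverges as $\varepsilon\to0$. By Theorems 3.5 and 3.7, this pole is present whenever a connected nonflat manifold has an orthographic retraction of Schur type, or is a hypersurface with a rational one.

### 4.3 Codimension two

Proposition 3.6 fails in codimension two. Let

$$\mathcal M=\{(x,y,z)\in(\mathbb R^3)^3: x^\top y=x^\top z=0,\ x\ne0\}.$$

The normal space is spanned by $(y,x,0)$ and $(z,0,x)$. For a tangent vector $\xi=(a,b,c)$, we therefore have

$$R(X,\xi)=(x+a+sy+tz,\ \ y+b+sx,\ \ z+c+tx)$$

for some scalars $s,t$. In the two constraints, the terms of degree two in $(s,t)$ vanish, because $x^\top y=x^\top z=0$. The resulting linear system has the Gram matrix of the two normals as its matrix at $\xi=0$. So $R$ is rational.

At $X=(e_1,e_2,e_3)$, the tangent space is given by $b_1=-a_2$ and $c_1=-a_3$, and the system is

$$(2+a_1+b_2)s+b_3t=-a^\top b,\qquad c_2s+(2+a_1+c_3)t=-a^\top c .$$

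On the tangent space,

$$a^\top b=a_2(b_2-a_1)+a_3b_3,\qquad a^\top c=a_2c_2+a_3(c_3-a_1).$$

The common kernel of these two quadratic forms is $\Delta_X=\mathbb RX$. The vector $\eta=(e_2,\ e_2-e_1,\ -e_3)$ thus belongs to $H_X$. For $\xi=\theta\eta$, we find $t=0$ and $s=-\theta^2/(2+\theta)$, so (4) does not hold.

## 5 Concluding comments

The shape of formula (2) determines the manifold. Among connected submanifolds, up to congruence, products, flat factors, and restriction to open sets, it occurs only for fixed-rank manifolds in Cartan factors and their real forms. On all of these, the orthographic retraction requires a single linear solve, and its formula has the same kind of pole as on $\mathcal M_r$. For hypersurfaces, no other rational orthographic retraction exists, whatever its degree. In higher codimension, Section 4.3 shows that there are further rational examples, and we leave their classification open.
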